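# No Reason to Lie: Approximate Bottleneck Fairness with Exact Strategyproofness When Entitlements Are Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ users who share $m$ divisible resources, each user consuming them in fixed proportions. Dolev et al. call an allocation fair if everyone who is not fully served holds his entitlement on some saturated resource. Rules that are fair in this sense can be manipulated. We show that the conflict almost disappears when entitlements are small.

Call an allocation $\varepsilon$-fair if every user is fully served or holds $1-\varepsilon$ of his entitlement on a resource that is at least $1-\varepsilon$ full. If no entitlement exceeds $(\ln 8mN)^{-C(\varepsilon)}$, there is a randomized mechanism that is strategyproof for every outcome of its coin tosses and $\varepsilon$-fair with probability at least $1-\varepsilon$. We do not claim an efficient implementation. If no entitlement exceeds $\varepsilon^3/(64m)$, a simpler deterministic mechanism is strategyproof, envy-free, and always $\varepsilon$-fair.

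Exact saturation cannot be achieved, however many users there are. The market equilibrium admits no analogous theorem: with $m=N$ and equal entitlements, every strategyproof mechanism falls a constant factor short of it on some instance.

**Keywords:** resource allocation, bottlenecks, strategyproofness

## 1 Introduction

A system that divides processors, memory and bandwidth among its users must learn from them what they need. Its allocation should respect their entitlements, and it should not reward those who pad their requests.

Two proposals from 2011 each meet one of these goals. Dominant resource fairness (DRF) [9] equalizes the users' largest shares. It is strategyproof, but it charges a user for his dominant resource even if that resource is plentiful. Dolev, Feitelson, Halpern, Kupferman and Linial [8] count only the resources that actually run out. In their definition, a user has *no justified complaint* if he is fully served or holds his entitlement on some bottleneck. They proved that all users can be satisfied at once, and argued informally that lying does not pay. The latter claim fails already for two users [3, 16], and Gutman and Nisan [11] raised the incentive properties of this notion as an open problem.

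Must a system therefore choose between truthful requests and fairness on its bottlenecks? One might hope that the problem vanishes when there are many users, since each then has little effect on the rest. But a small entitlement does not imply a small allocation. Two users among a million may be the only ones who need a certain pair of devices, and between them the two-user manipulation works as before. When resources are as numerous as users, everyone may be in this position.

We show that the choice can nevertheless be almost entirely avoided. We keep strategyproofness exact, and relax fairness by a factor $1-\varepsilon$ in both the entitlement and the saturation. Our contributions are the following.

* If the largest entitlement is inverse polylogarithmic in $mN$, with an exponent depending on $\varepsilon$, a randomized strategyproof mechanism satisfies *all users simultaneously* with probability $1-\varepsilon$ (Theorem 1). With equal entitlements and large $N$, this allows $\exp(N^{c(\varepsilon)})$ resources for some $c(\varepsilon)>0$. The requests are arbitrary. This is an existence result, with large constants.
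* If the largest entitlement is at most $\varepsilon^3/(64m)$, a deterministic strategyproof mechanism always satisfies all users, and is also envy-free (Theorem 2). It consists of one concave program followed by progressive filling.
* Saturation has to be relaxed, and some bound on the entitlements is needed (Section 4).

These results also distinguish bottleneck fairness from the market equilibrium, of which it is a relaxation [11]. With $m=N$ and equal entitlements, no strategyproof mechanism approaches the equilibrium allocation as $N$ grows (Section 5.4), whereas Theorem 1 applies. The definition of [8] admits many fair allocations, and this freedom is what makes truthfulness possible.

## 2 Prior Work

DRF is due to Ghodsi et al. [9]. Parkes et al. [20] extended its analysis to weights and zero demands, and Li and Xue [15] studied a wider family of strategyproof egalitarian rules. These rules compare users on a scale fixed before the requests are seen. Bei et al. [2] and Lou and Luo [17] designed strategyproof rules that adapt to the requests. For two resources, the latter come within $1+1/N$ of the largest total utility of an envy-free allocation with sharing incentives. That guarantee concerns a sum over users, whereas ours concerns each user.

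Gutman and Nisan [11] showed that the equilibrium of a Fisher market with budgets equal to the entitlements leaves no justified complaints. In such a market a user can gain a factor of up to 2 by lying [4]. The closest result to ours is the partial allocation mechanism of Cole, Gkatzelis and Goel [5]. For unbounded requests it is strategyproof and gives each user at least $1/\mathrm e$ of his equilibrium bundle, so it is $\varepsilon$-fair with $\varepsilon=1-1/\mathrm e$. This does not improve as $N$ grows, even with one resource. We know of no published strategyproof mechanism for which $\varepsilon$ tends to zero.

There is an extensive literature on incentives in large economies [1, 6], including exactly incentive-compatible approximations of market outcomes [13, 14]. There the population grows while the set of goods stays fixed. Section 5.4 shows that approximating the market cannot work in the range of Theorem 1.

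Our proofs borrow several tools. The deterministic mechanism uses a version of the logarithmic barrier of [8], and its second stage adapts the progressive filling of [9, 20]. The randomized mechanism uses the steep utilities of $\alpha$-fairness [19]. It also uses ideas from differential privacy: noisy selection [18], short descriptions of averages by multiplicative weights [12], and the private selection of an approximate fixed point in an aggregative game [7]. Obtaining exact truthfulness from a random choice that no single user can change goes back to the consensus estimates of Goldberg and Hartline [10]. We prove all the statements that we need.

## 3 Sharing Multiple Resources among Strategic Users

We use the model of [8]. There are $N$ users and $m$ resources, each of capacity 1. User $i$ has a publicly known entitlement $e_i>0$, where $\sum_i e_i=1$. We write $\bar e=\max_i e_i$, so $\bar e\ge 1/N$.

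The *request* of user $i$ is a nonzero vector $r_i\in[0,1]^m$, known only to him. An *allocation* grants him a fraction $x_i\in[0,1]$ of it, that is, the bundle $y_i=x_ir_i$. The *load* $\ell_j=\sum_i y_{ij}$ of each resource must be at most 1. A bundle $y$ is worth
$$u_i(y)=\max\{t\in[0,1]: t\,r_i\le y\}$$
to user $i$. Vector inequalities, minima and positive parts are taken coordinatewise, and a scalar in a vector expression stands for a constant vector. We write $|y|$ for the $1$-norm and $\|y\|$ for the maximum norm.

> **Approximate Fairness Condition.** An allocation is *$\varepsilon$-fair* if, for every user $i$, either $x_i=1$ or some resource $j$ has $\ell_j\ge1-\varepsilon$ and $y_{ij}\ge(1-\varepsilon)e_i$.

For $\varepsilon=0$ this is the condition of [8]. For $\varepsilon<1$ it has two immediate consequences. Each user gets at least $1-\varepsilon$ of the utility of owning an $e_i$ fraction of everything. Also, the allocation is Pareto optimal once the capacity of each nearly full resource is lowered to its load, a reduction of at most $\varepsilon$.

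A *mechanism* maps the reported requests $r=(r_1,\dots,r_N)$ to an allocation. We write $(s,r_{-i})$ for the profile in which $r_i$ is replaced by $s$.

> **Strategyproofness Condition.** A deterministic mechanism is *strategyproof* if no user can obtain a bundle of greater true utility by changing his report, whatever the others report. A randomized mechanism is strategyproof if it is a probability distribution over deterministic strategyproof mechanisms.

Thus lying does not pay even for a user who sees the coin tosses. In particular, asking for more cannot help:
$$s\ge r_i\quad\Longrightarrow\quad x_i(s,r_{-i})\le x_i(r).\tag{1}$$
Finally, an allocation is *envy-free* if $u_i\big((e_i/e_k)y_k\big)\le x_i$ for all $i$ and $k$.

## 4 Limits on Strategyproof Mechanisms

A large population does not by itself make DRF fair in our sense. Take equal entitlements, and let two thirds of the users request $(1,0)$ and the rest $(\frac1{10},1)$. DRF fills the first resource and leaves the second more than half idle. Each user of the second kind holds only a seventh of his entitlement on the one bottleneck, whatever $N$ is.

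Two further obstacles apply to every mechanism. Each proof uses just two profiles, so it also excludes randomized mechanisms that succeed with probability above $\frac12$ on every profile.

**Proposition 1.** *Let $N,m\ge2$ and $0<a\le1$, and fix any entitlements. No strategyproof mechanism guarantees that each user $i$ is fully served or holds $ae_i$ of a resource whose load is exactly 1.*

*Proof.* Only two resources are requested. Fix $0<\tau<a\min_i e_i$. User 1 requests $(1,z)$ with $z\in\{\tau/2,\tau\}$, user 2 requests $(\tau,1)$, and all others request $(\tau,\tau)$.

The others must be fully served, which leaves capacity $c=1-(N-2)\tau>0$ on each resource. User 1 cannot hold $ae_1$ of resource 2, so resource 1 must be full. (This is also true if $x_1=1$.) Likewise resource 2 must be full. Solving $x_1+\tau x_2=zx_1+x_2=c$ gives $x_1=c(1-\tau)/(1-z\tau)$. This increases with $z$, contradicting (1). ∎

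The next proof uses an example of Bonald and Roberts [3]. Let
$$I:\ r_1=(1,\tfrac12),\ r_2=(\tfrac12,1),\qquad\qquad I':\ r_1=(1,\tfrac23),\ r_2=(\tfrac12,1).$$

**Proposition 2.** *For two equally entitled users and two resources, no strategyproof mechanism is always $\varepsilon$-fair with $\varepsilon<1/26$.*

*Proof.* Consider $I$. If user 2 were fully served or held $(1-\varepsilon)/2$ of resource 1, then $x_2\ge1-\varepsilon$ and $x_1\le2\varepsilon$, which is unfair to user 1. So resource 2 is nearly full: $x_1/2+x_2\ge1-\varepsilon$. Together with $x_1+x_2/2\le1$, this gives $x_1\le\frac23(1+\varepsilon)$.

In $I'$, fairness to user 1 requires $x_1=1$, or $\frac23x_1\ge\frac12(1-\varepsilon)$, or $x_1+x_2/2\ge1-\varepsilon$. Since $\frac23x_1+x_2\le1$, each case gives $x_1\ge\frac34-\frac32\varepsilon$. Now (1) forces $\varepsilon\ge1/26$. ∎

## 5 Existence of a Fair Strategyproof Mechanism

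We now show that these obstacles can be overcome by relaxing fairness slightly and bounding the entitlements.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C=O(\varepsilon^{-1}\log^2(2/\varepsilon))$ with the following property. If $\bar e\le(\ln 8mN)^{-C}$, then there is a randomized strategyproof mechanism such that, on every profile of requests,*

1. *the allocation is $\varepsilon$-fair with probability at least $1-\varepsilon$;*
2. *each user $i$ always gets at least $1-\varepsilon$ of the utility of owning an $e_i$ fraction of every resource.*

**Theorem 2.** *Let $\varepsilon\in(0,1)$. If $\bar e\le\varepsilon^3/(64m)$, then there is a deterministic strategyproof mechanism whose allocation is always $\varepsilon$-fair and envy-free.*

After an outline we prove Theorem 2, whose mechanism is the more concrete. The two proofs are independent, and each sets its own parameters.

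### 5.1 Proof Structure

Split the bundle of user $i$ into a *light* part $\min(y_i,e_i)$ and a *heavy* part $(y_i-e_i)^+$. A user may fairly be stopped only by a resource on which he has reached his entitlement. If the total light loads were known in advance, we could set them aside and ration only the heavy parts. Anyone who was stopped would then be stopped fairly. The difficulty is that the light loads depend on the outcome.

With few resources, only a few users can receive large bundles, and a small reserve covers their light consumption. Everyone else is served by a market whose prices move too slowly to be worth manipulating. A user whom this market leaves dissatisfied turns out to have no influence on its prices. Such users can safely be served afterwards.

With many resources, all users may receive large bundles, and the light loads must be forecast. The proof then has three steps.

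1. Given a forecast, we ration the heavy parts by a concave program in which lying gains very little. Users with small bundles cannot move its prices much. Users with large bundles can, but their budgets fall steeply as their bundles grow.
2. We find a short list of forecasting formulas, one of which is always accurate. We choose among them with random noise, so that usually no single user can change the choice.
3. We remove the remaining small gain from lying by shrinking the bundles slightly.

### 5.2 The Case of Few Resources

Set
$$\gamma=\varepsilon/4,\quad \kappa=\gamma/m,\quad \mu=\gamma\kappa,\quad a=1-4\gamma,\quad c=1-2\gamma,\quad \tau=\kappa/a.$$
The hypothesis of Theorem 2 says that $\bar e\le\gamma\mu$. The *trimmed* version of a bundle $y$ is $\tilde y=(y-\kappa|y|)^+$, and its *cost* at prices $p\ge0$ is
$$\pi_p(y)=p\cdot\tilde y+\tau|y|.$$
Both are homogeneous of degree one in $y$. A resource with trimmed load $q<1-\gamma$ is given the price
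$$\psi(q)=\Big(\frac{\mu}{1-\gamma-q}-\kappa\Big)^+,$$
which is zero exactly when $q\le c$.

**Construction 1 (first stage).** With $q_j=\sum_k x_k\tilde r_{kj}$, maximize
$$\sum_k\big(e_k\ln x_k-\tau|r_k|x_k\big)-\sum_j\int_0^{q_j}\psi$$
over $x\in(0,1]^N$ subject to $q_j<1-\gamma$ for all $j$. Set $p_j=\psi(q_j)$.

The objective is strictly concave, and tends to $-\infty$ as some $x_k\to0$ or some $q_j\to1-\gamma$. It therefore has a unique maximizer, at which each $x_k$ equals
$$x_k(p):=\min\{1,\,e_k/\pi_p(r_k)\}.$$

Fix a user $i$ and the reports of the others. Say that $p$ *supports* a bundle $y$ if $\pi_p(y)\le e_i$ and $p_j=\psi(q_j)$ for all $j$, where now $q=\tilde y+\sum_{k\ne i}x_k(p)\tilde r_k$. Whatever $i$ reports, the first-stage prices support his first-stage bundle. Supporting prices satisfy $p\cdot q\le\sum_ke_k=1$, and $q_j>c$ wherever $p_j>0$. Hence
$$|p|\le1/c.\tag{2}$$

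The first lemma says that a larger bundle costs more, even after its effect on prices is taken into account.

**Lemma 1.** *Suppose $p$ supports $y$, $p'$ supports $y'$, and $y'\ge y$. If $y'=y$ then $p'=p$. Otherwise $\pi_{p'}(y')>\pi_p(y)$.*

*Proof.* Let $P=p+\kappa$, $P'=p'+\kappa$ and $\Delta=\tilde y'-\tilde y=\Delta^+-\Delta^-$. We have $q_j\le1-\gamma-\mu/P_j$, with equality if $p_j>0$, and likewise for the primed quantities. Using the equality for the larger of the two prices gives
$$(P'_j-P_j)(q'_j-q_j)\ge\mu\frac{(P'_j-P_j)^2}{P_jP'_j}.$$
Each other user's demand falls as his cost rises, so $\big(x_k(p')-x_k(p)\big)\,(p'-p)\cdot\tilde r_k\le0$. Summing over $j$, we obtain
$$\mu\sum_j\frac{(P'_j-P_j)^2}{P_jP'_j}\le(P'-P)\cdot\Delta.$$
Let $\theta=\max_j|P'_j-P_j|/\max(P_j,P'_j)$. The left side is at least $\mu\theta^2$, and the right side is at most $\theta(P'\cdot\Delta^++P\cdot\Delta^-)$. If $y'=y$, this gives $\theta=0$.

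Otherwise let $d=|y'|-|y|>0$. Then $|\Delta^+|\le d$ and $\|\Delta^-\|\le\kappa d$. By (2), $|P|\le1/c+\gamma$, so
$$\mu\theta\le p'\cdot\Delta^++\kappa d\,(1+\gamma+1/c).$$
Since $\kappa\le\tau$, we have $P\cdot\tilde y\le\pi_p(y)\le\gamma\mu$, and hence $(p'-p)\cdot\tilde y\ge-\gamma\mu\theta$. Therefore
$$\begin{aligned}\pi_{p'}(y')-\pi_p(y)&=p'\cdot\Delta+\tau d+(p'-p)\cdot\tilde y\\&\ge(1-\gamma)\,p'\cdot\Delta^++\kappa d\Big[\frac1a-\frac1c-\gamma\Big(1+\gamma+\frac1c\Big)\Big].\end{aligned}$$
The bracket is positive, because $1/a-1/c>2\gamma/c$ and $1/c>1+\gamma$. ∎

For the second stage, define the *counted load* of a user $k$ holding $y$ to be $\big(y-\min(\kappa|y|,ae_k)\big)^+$. This equals $\tilde y$ when $|y|\le e_k/\tau$, as is the case after the first stage. It equals $(y-ae_k)^+$ when $|y|\ge e_k/\tau$.

A resource is *closed* if its total counted load is at least $c$. In particular, every resource with a positive price is closed. User $k$ is *content* if he is fully served or holds at least $ae_k$ of a closed resource.

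**Lemma 2.** *A user $k$ who is not content after the first stage has $|y_k|=e_k/\tau$.*

*Proof.* He is not fully served, so $\pi_p(y_k)=e_k$. He holds less than $ae_k$ of each resource with a positive price. If $|y_k|<e_k/\tau$, then (2) gives
$$p\cdot\tilde y_k\le\frac{ae_k-\kappa|y_k|}{c}<\frac{ae_k-\kappa|y_k|}{a}=e_k-\tau|y_k|,$$
a contradiction. ∎

**Construction 2 (second stage).** Run a clock $t$ upward from $1/\tau$. Each user $k$ who is not yet content holds $t\,e_kr_k/|r_k|$. His bundle is frozen at the first moment that he is content.

By Lemma 2 the bundles change continuously. Counted loads never decrease, so closed resources stay closed. Every user is eventually frozen, at the latest when he is fully served.

*Proof of Theorem 2.* We check the properties in turn.

*Feasibility and fairness.* A user who is still growing contributes no counted load to a closed resource. So the counted load of a resource stops rising when it closes, and never exceeds $1-\gamma$. Consequently
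$$\ell_j\le1-\gamma+\kappa\sum_k|y_k|\le1-\gamma+\gamma\|\ell\|,$$
which gives $\|\ell\|\le1$. At the end everyone is content, and closed resources have $\ell_j\ge c$. The allocation is therefore $\varepsilon$-fair.

*Strategyproofness.* Suppose that truthful reporting gives user $i$ a bundle $y$ with $x_i<1$, and a lie gives him $y'\ge sy$ for some $s>1$. Let $p$ and $p'$ be the first-stage prices in the two runs. Let $y^0\le y$ be his truthful first-stage bundle, so that $\pi_p(y^0)=e_i$.

By Lemma 1, $p'$ cannot support $y'$. So in the lying run his bundle grew in the second stage, and $|y'|>e_i/\tau$. Choose $\hat y$ with $y^0\le\hat y\le y'$ and $|\hat y|=e_i/\tau$. Its trimmed version is $(\hat y-ae_i)^+$, which is at most $(y'-ae_i)^+$.

We claim that $p'$ supports $\hat y$. Consider a resource $j$ in the lying run.

* If $j$ was closed after the first stage, then $y'_j\le ae_i$. Both $\hat y$ and his first-stage bundle have trimmed load zero on $j$, so the price equation for $j$ is unchanged.
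* Otherwise $p'_j=0$, and the final counted load of $j$ is at most $c$. That load bounds the trimmed load of $\hat y$ together with the others' first-stage bundles. So the price equation for $j$ holds as well.

It also follows that $\pi_{p'}(\hat y)=\tau|\hat y|=e_i$, which proves the claim. Lemma 1 now forces $\hat y=y^0$ and $p'=p$. Thus the other users enter the second stage with the same bundles in both runs, and $|y^0|=e_i/\tau$.

User $i$ is frozen at time $T=|y|/e_i$ in the truthful run, and at time $T'=|y'|/e_i\ge sT$ in the lying run. As long as he is not content, he contributes nothing to any closed resource. During that time a resource is closed exactly when the others' counted load reaches $c$, so the others evolve independently of him. They therefore hold the same bundles at time $T$ in both runs.

At time $T'/s\ge T$ in the lying run, the others hold at least these bundles, and $i$ holds $y'/s\ge y$. The resource that made him content in the truthful run therefore makes him content now. This is before time $T'$, a contradiction.

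*Envy-freeness.* We can write
$$\pi_p(y)=\sum_jp_j\max(y_j,\kappa|y|)+(\tau-\kappa|p|)\,|y|,$$
so $\pi_p$ is monotone by (2). Suppose that $x_i<1$ and $y_k/e_k\ge s\,y_i/e_i$ with $s>1$. Since $\pi_p(y_i)\ge e_i$, we get $\pi_p(y_k)>e_k$. So user $k$ grew in the second stage, and was frozen at time
$$|y_k|/e_k>\max(1/\tau,\,|y_i|/e_i).$$
By the time on the right, user $i$ held at least $ae_i$ of a closed resource $j$. But then $y_{kj}>ae_k$, so $k$ was content before he was frozen, a contradiction. ∎

### 5.3 Proof of Theorem 1

Set
$$\gamma=\frac{\varepsilon}{10},\quad \Lambda=\ln 8mN,\quad \eta=\frac{\gamma}{3\Lambda},\quad \delta=\gamma\eta,\quad b=(1+\gamma)(1+6\gamma)<2.$$
Let $\alpha$ be the least integer with $(1+\gamma)^{-\alpha}\le\gamma/2$, and put
$$Q=(2/\delta)^\alpha,\qquad S=3/\gamma,\qquad K=\sqrt{QS/\eta},\qquad \zeta=\frac{\gamma}{2K+2},$$
$$T=\big\lceil2\zeta^{-2}\ln(1+m/\zeta)\big\rceil,\qquad \beta=\frac{\gamma}{\ln\big((2m+1)^T/\gamma\big)}.$$
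We use the bound on the entitlements only through
$$\bar e\le\frac{\gamma\eta}{4QS}\qquad\text{and}\qquad10\sqrt{Q\bar e}\le\gamma\beta.\tag{3}$$
Each of $1/\eta$, $Q$, $S$, $K$, $1/\zeta$, $T$ and $1/\beta$ is at most $(\Lambda/\gamma)^{O(\alpha)}$. Since $\alpha=O(\gamma^{-1}\log(1/\gamma))$ and $\Lambda>2$, condition (3) follows from $\bar e\le\Lambda^{-C}$ for a suitable $C=O(\varepsilon^{-1}\log^2(2/\varepsilon))$. Note that (3) implies $Q,S\le N$, and that $\exp(\gamma/\eta)=(8mN)^3$.

Until the last step we allow $x_i$ to range over $(0,b]$ and loads to exceed 1. We write
$$H_i=(y_i-e_i)^+,\qquad h=\sum_iH_i,\qquad L=\sum_i\min(y_i,e_i).$$
Then $\ell=h+L$ and $L\in[0,1]^m$. A *forecast* is a vector $f\in[0,1]^m$, meant to approximate $L$.

**Construction 3 (rationing the heavy parts).** Let $w_i=e_i+1/N$. When the largest share of user $i$ is $\sigma$, his *budget* is
$$g_i(\sigma)=w_i\min\{1,(\delta/\sigma)^\alpha\}.$$
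Let $\varphi_i$ be a function with $\varphi_i'(t)=g_i(t\|r_i\|)/t$. Given a forecast $f$, let $X(f,r)$ be the maximizer over $(0,b]^N$ of
$$\sum_i\varphi_i(x_i)-\eta\sum_jp_j,\qquad\text{where}\quad p_j=\exp\Big(\frac{h_j+f_j-1-2\gamma}{\eta}\Big).$$

The objective is strictly concave and tends to $-\infty$ as any $x_i\to0$, so the maximizer exists and is unique. On the relevant range, $w_i/Q\le g_i\le w_i\le2\bar e$.

Comparing one-sided derivatives shows that, with $p$ fixed at its optimal value, $x_i$ maximizes $\varphi_i(t)-p\cdot(tr_i-e_i)^+$ over $(0,b]$. Hence there is a vector $v_i$ such that
$$p\cdot v_i\le g_i(\|y_i\|),\quad\text{with equality if }x_i<b.\tag{4}$$
Here $v_{ij}=y_{ij}$ if $y_{ij}>e_i$, $v_{ij}=0$ if $y_{ij}<e_i$, and $0\le v_{ij}\le y_{ij}$ if $y_{ij}=e_i$. In particular $H_i\le v_i$, so $p\cdot H_i\le w_i$.

We first show that $X$ would be fair, up to scaling, if the forecast were correct.

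**Lemma 3.** *At $X(f,r)$ we have $|p|\le S$ and $h+f\le1+3\gamma$. If $x_i<b$, then some resource $j$ has $y_{ij}\ge e_i$ and $h_j+f_j\ge1+\gamma$.*

*Proof.* We have $p\cdot h\le\sum_iw_i=2$. So the resources with $h_j>\gamma$ have total price at most $2/\gamma$. Every other resource has price at most $\exp(-\gamma/\eta)\le1/m$. Thus $|p|\le S\le\exp(\gamma/\eta)$, which gives $h+f\le1+3\gamma$.

If $x_i<b$, then $p\cdot v_i\ge w_i/Q\ge N^{-2}$. As $\|v_i\|\le2$, some $j$ with $v_{ij}>0$ has $p_j\ge1/(2mN^2)\ge\exp(-\gamma/\eta)$. This resource has both required properties. ∎

Both the incentive properties and the stability of $X$ come from the next inequality.

**Lemma 4.** *Let $x=X(f,r)$ and $x'=X(f',r')$, where $r$ and $r'$ differ at most in the request of user $i$. Put*
$$\Delta=H_i'-H_i,\qquad \rho_k=\frac{|x_k'-x_k|}{\max(x_k,x_k')},\qquad J=\sum_j\frac{(p_j'-p_j)^2}{\max(p_j,p_j')}.$$
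*Then*
$$\frac1Q\sum_{k\ne i}e_k\rho_k^2+\frac\eta2J\ \le\ (p'-p)\cdot\Delta+\frac S\eta\|f'-f\|^2.\tag{5}$$
*If $r=r'$, the same holds with the sum taken over all users and the term $(p'-p)\cdot\Delta$ omitted.*

*Proof.* Let $k$ be a user whose request is unchanged. Optimality of $x_k$ and convexity of the heavy part give $\varphi_k'(x_k)(x_k'-x_k)\le p\cdot(H_k'-H_k)$. Adding the symmetric inequality yields
$$(p-p')\cdot(H_k'-H_k)\ \ge\ \big(\varphi_k'(x_k)-\varphi_k'(x_k')\big)(x_k'-x_k)\ \ge\ \frac{e_k}{Q}\,\frac{(x_k'-x_k)^2}{x_kx_k'}\ \ge\ \frac{e_k}{Q}\rho_k^2.$$
The middle step uses the fact that $g_k$ is nonincreasing and at least $e_k/Q$.

Next, $\eta\ln(p_j'/p_j)=h_j'-h_j+f_j'-f_j$. Multiply this by $p_j'-p_j$ and sum over $j$. The left side becomes at least $\eta J$, so
$$\eta J+\frac1Q\sum_{k\ne i}e_k\rho_k^2\le(p'-p)\cdot\Delta+(p'-p)\cdot(f'-f).$$
By the arithmetic–geometric mean inequality, the last term is at most
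$$\frac\eta2J+\frac{|p|+|p'|}{2\eta}\|f'-f\|^2.$$
Lemma 3 now gives (5). If $r=r'$, treat user $i$ like the others. ∎

**Lemma 5.** *In the setting of Lemma 4, suppose $\|f'-f\|\le e_i$ and $x_i<b$. Then $y_i'\ge(1+\gamma)y_i$ is impossible.*

*Proof.* Drop the subscript $i$ from $y_i$ and $v_i$, and suppose that $y'\ge(1+\gamma)y$. We claim that
$$\Delta\ge\gamma v\qquad\text{and}\qquad v'\ge v+\Delta.$$
If $y_j'\le e_i$, then $y_j<e_i$, so $v_j=\Delta_j=0$. If $y_j'>e_i$, then $v_j'=y_j'$ and $\Delta_j=y_j'-\max(y_j,e_i)$. Both inequalities follow, since $v_j\le y_j$, and $v_j>0$ only when $y_j\ge e_i$.

Let $G=g_i(\|y\|)$ and $G'=g_i(\|y'\|)\le G$. By (4),
$$G=p\cdot v,\qquad G'\ge p'\cdot v+p'\cdot\Delta.$$
Since $G\ge e_i/Q$, condition (3) gives $Se_i^2/\eta\le\gamma G/4$. So (5) implies
$$p'\cdot\Delta\ \ge\ p\cdot\Delta+\frac\eta2J-\frac{\gamma G}4\ \ge\ \frac{3\gamma G}{4}+\frac\eta2J.\tag{6}$$

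If $\|y\|\ge\delta$, then $G'\le(1+\gamma)^{-\alpha}G\le\gamma G/2$. As $G'\ge p'\cdot\Delta$, this contradicts (6).

If $\|y\|<\delta$, apply the arithmetic–geometric mean inequality to the coordinates with $p_j>p_j'$. This gives
$$(p-p')\cdot v\le\frac\eta2J+\frac1{2\eta}\sum_jp_jv_j^2\le\frac\eta2J+\frac{\gamma G}{2}.$$
Combined with (6), it yields $G'\ge G+\gamma G/4$, again a contradiction. ∎

Let $L(f,r)$ denote the vector of light loads at $X(f,r)$.

**Lemma 6.** *For fixed $r$ we have $\|L(f',r)-L(f,r)\|\le K\|f'-f\|$. If $r$ and $r'$ differ only in the request of user $i$, and $\|f'-f\|\le e_i$, then $\|L(f',r')-L(f,r)\|\le4\sqrt{Q\bar e}$.*

*Proof.* If the request of user $k$ is unchanged, his light part changes by at most $e_k\rho_k$ in each coordinate. By the Cauchy–Schwarz inequality, $\sum_ke_k\rho_k\le(\sum_ke_k\rho_k^2)^{1/2}$. The first claim now follows from Lemma 4.

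For the second, note that $(p'-p)\cdot\Delta\le p'\cdot H_i'+p\cdot H_i\le4\bar e$ and $Se_i^2/\eta\le\bar e$. By (5), the users other than $i$ change the light loads by at most $\sqrt{5Q\bar e}$. User $i$ changes them by at most $\bar e$. ∎

We now turn to the forecast. A grid on $[0,1]^m$ would be far too large to choose from. We use instead a list of formulas, each of which computes a forecast from the requests.

**Construction 4 (candidate forecasts).** For each user $i$, take the vectors $\min(1,tr_i/e_i)$ for $t\ge0$, and round every coordinate down to a multiple of $\zeta$. Call the resulting set $A_i$. It is a chain, so it has at most $1+m/\zeta$ elements. For $\lambda\in\mathbb R^m$ define
$$f^\lambda(r)=\sum_ie_i\,\frac{\sum_{z\in A_i}z\exp(\lambda\cdot z)}{\sum_{z\in A_i}\exp(\lambda\cdot z)},\qquad \operatorname{err}(\lambda,r)=\big\|L(f^\lambda(r),r)-f^\lambda(r)\big\|.$$
Let $\Theta$ be the set of points reachable from $0$ in at most $T$ steps, each changing one coordinate by $\pm\zeta$.

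The set $\Theta$ does not depend on the requests, and has at most $(2m+1)^T$ elements. A change in the request of user $i$ moves $f^\lambda$ by at most $e_i$. By Lemma 6, it therefore moves $\operatorname{err}(\lambda,\cdot)$ by at most
$$\omega:=5\sqrt{Q\bar e}\le\gamma\beta/2\le\gamma.\tag{7}$$

**Lemma 7.** *For every profile $r$, some $\lambda\in\Theta$ has $\operatorname{err}(\lambda,r)\le\gamma$.*

*Proof.* The map $f\mapsto L(f,r)$ is continuous and takes $[0,1]^m$ to itself. By Brouwer's theorem it has a fixed point $f^*$. Rounding the light parts at $X(f^*,r)$ gives vectors $z_i^*\in A_i$ with $\|f^*-\sum_ie_iz_i^*\|\le\zeta$. Consider
$$\Psi(\lambda)=\sum_ie_i\Big(\ln\sum_{z\in A_i}\exp(\lambda\cdot z)-\lambda\cdot z_i^*\Big).$$
This function is nonnegative, and $\Psi(0)\le\ln(1+m/\zeta)$. Its gradient is $f^\lambda(r)-\sum_ie_iz_i^*$. Its second derivative in any coordinate is an average of variances of $[0,1]$-valued variables, and so is at most 1.

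Start from $\lambda=0$. While some partial derivative exceeds $\zeta$ in absolute value, take a step of length $\zeta$ downhill in that coordinate. Each step lowers $\Psi$ by at least $\zeta^2/2$, so we stop within $T$ steps. At that point $\|f^\lambda(r)-f^*\|\le2\zeta$. Lemma 6 gives $\operatorname{err}(\lambda,r)\le2\zeta(K+1)=\gamma$. ∎

**Construction 5 (choosing a forecast).** Before seeing the requests, draw independent exponential variables $Z_\lambda$ of mean $\beta$, one for each $\lambda\in\Theta$. Let $\lambda(r)$ minimize $\operatorname{err}(\lambda,r)-Z_\lambda$, breaking ties in a fixed order. If $\operatorname{err}(\lambda(r),r)\le3\gamma$, set
$$F(r)=X\big(f^{\lambda(r)}(r),r\big).$$
Otherwise set $F_i(r)=\min(b,e_i/\|r_i\|)$ for all $i$.

In both cases $F(r)$ has all loads at most $1+6\gamma$, and
$$F_i(r)<b\quad\Longrightarrow\quad\|F_i(r)\,r_i\|\ge e_i.\tag{8}$$
In the first case these facts follow from Lemma 3, and in the second they are immediate.

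**Lemma 8.** *Fix $r$. With probability at least $1-2\gamma$, we have $\operatorname{err}(\lambda(r),r)\le2\gamma$, and every profile $r'$ that differs from $r$ in one request has $\lambda(r')=\lambda(r)$ and $\operatorname{err}(\lambda(r'),r')\le3\gamma$.*

*Proof.* By a union bound, all the $Z_\lambda$ are at most $\gamma$ with probability at least $1-\gamma$. In that case Lemma 7 gives $\operatorname{err}(\lambda(r),r)\le2\gamma$.

Fix $\lambda$ and condition on the other variables. Up to a null event, $\lambda$ wins when $Z_\lambda$ exceeds some threshold $t$. It wins by more than $2\omega$ when $Z_\lambda>t+2\omega$. For every real $t$,
$$\Pr[Z_\lambda>t+2\omega]\ge\exp(-2\omega/\beta)\Pr[Z_\lambda>t].$$
Averaging and summing over $\lambda$, the winner leads by more than $2\omega$ with probability at least $\exp(-2\omega/\beta)\ge1-\gamma$. By (7), changing one request then leaves the winner unchanged and raises its error by at most $\gamma$. ∎

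It remains to make strategyproofness exact. We do so by offering each user a set of bundles that does not depend on his report.

**Construction 6 (the mechanism).** Call a bundle $y$ *barred* for user $i$ if there are a request $s$ and a number $t$ such that
$$F_i(s,r_{-i})<b,\qquad t>F_i(s,r_{-i}),\qquad y\ge ts.$$
Give user $i$ the largest $x_i\in[0,1]$ for which $(1+6\gamma)x_ir_i$ is not barred.

This largest value exists, because the zero bundle is not barred and the barred points of a ray form an open set.

*Proof of Theorem 1.* Fix the coin tosses. The set of barred bundles does not depend on the report of user $i$, and any bundle above a barred bundle is barred. Suppose a lie gives him a bundle $y'\ge tr_i$ with $t\le1$. Then $(1+6\gamma)y'$ is not barred, so neither is $(1+6\gamma)tr_i$. Truthful reporting therefore gives $x_i\ge t$, and the mechanism is strategyproof.

Next, $(1+6\gamma)x_i\le F_i(r)$ for every $i$. If $F_i(r)<b$, this follows by taking $s=r_i$ in the construction. If $F_i(r)=b$, it follows from $x_i\le1$. Hence all loads are at most 1.

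By (8), every barred bundle has a coordinate greater than $e_i$. So
$$x_i\ge\min\Big\{1,\frac{e_i}{(1+6\gamma)\|r_i\|}\Big\},$$
which proves part 2.

Now assume the event of Lemma 8. We claim that $F_i(r)r_i/(1+\gamma)$ is not barred. Otherwise some request $s$ satisfies
$$F_i(s,r_{-i})<b\qquad\text{and}\qquad F_i(r)\,r_i\ge(1+\gamma)F_i(s,r_{-i})\,s.$$
On both profiles, $F$ is given by $X$ with the same $\lambda$. The two forecasts thus differ by at most $e_i$, and we have a contradiction to Lemma 5.

It follows that $x_i\ge F_i(r)/b$ for all $i$. A user with $F_i(r)=b$ is therefore fully served. For any other user $i$, Lemma 3 provides a resource $j$ with $F_i(r)r_{ij}\ge e_i$ and $h_j+f_j\ge1+\gamma$. The forecast errs by at most $2\gamma$, so the load of $j$ under $F(r)$ is at least $1-\gamma$. In the final allocation,
$$y_{ij}\ge e_i/b\ge(1-\varepsilon)e_i,\qquad \ell_j\ge(1-\gamma)/b\ge1-\varepsilon.$$
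The allocation is thus $\varepsilon$-fair with probability at least $1-2\gamma\ge1-\varepsilon$. ∎

### 5.4 Distance from the Market Solution

The market solution $x^*$ is the allocation that maximizes $\sum_ie_i\ln x_i$. Since it is exactly fair, one might try to prove Theorem 1 by approximating it. This cannot be done, even for most of the users.

**Proposition 3.** *Let $m=N$ be even, with equal entitlements. For every strategyproof mechanism, randomized or not, there is a profile on which the expected fraction of users with $x_i<0.95\,x_i^*$ is at least $1/4$.*

*Proof.* Group the users in pairs, and give each pair two resources that nobody else requests. Let each pair independently have the requests $I$ or $I'$ of Section 4, with probability $\frac12$ each. The market solution for a pair is $(\frac23,\frac23)$ under $I$ and $(\frac34,\frac12)$ under $I'$.

Fix a pair, the coin tosses, and the requests of the other pairs. Suppose its first user gets $x_1\ge0.95\cdot\frac34=0.7125$ under $I'$. By (1) he gets at least this much under $I$. The second user then gets $x_2\le2(1-0.7125)<0.95\cdot\frac23$ under $I$.

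So each pair has a member who falls short with probability at least $\frac12$. Averaging over the profiles proves the claim. ∎

## 6 Conclusions

Exact bottleneck fairness is incompatible with strategyproofness, but for small entitlements an arbitrarily close approximation is compatible with it. This holds deterministically when entitlements are small compared with $1/m$. With randomization it holds, with probability $1-\varepsilon$, once they are inverse polylogarithmic in $mN$. In both cases the guarantee covers every user, including those who compete with only a few others for the resources they need.

Several questions remain. The mechanism of Theorem 1 enumerates a large list of forecasts and quantifies over all possible reports of a user, and we do not know whether its guarantee can be achieved in polynomial time. We also do not know whether randomization is needed when $m\ge N$, or whether any dependence on $m$ is needed at all. Finally, our mechanisms provide Pareto optimality and the incentive to share only up to $\varepsilon$, while DRF provides both exactly. It would be interesting to know whether they can be made exact without losing the guarantee for every user.
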